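# A Factor-Two Instance-Optimal Policy for Tracking the Hindsight Fair Allocation with Returning Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A supplier divides a fixed budget among agents who make repeated requests over $T$ steps. It wants every agent's total to be close to the allocation that maximizes Nash social welfare in hindsight. We show that one simple policy is nearly as good as the best online policy for every demand process. Demands may be arbitrarily dependent across time and agents, provided that the future can be simulated given the past.

If any policy keeps all agents within $z$ of hindsight with probability $1-\xi$, then ours, given $z$, keeps them within $2z$ with probability at least $1-2\xi-T/(n+1)$. It uses $n$ simulated futures per step. The proof treats the problem as vertex cover on the set of scenarios.

When agents may be correlated, every graph arises in this way. The factor 2 on $\xi$ is then optimal in polynomial time, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The sampling term is also necessary up to a constant. The same method approximates the optimal mean gap within a factor 3, up to sampling error. It also gives high-probability guarantees for the worst relative shortfall, with a logarithmic loss, and for Nash welfare regret, with a square-root loss.

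## 1 Introduction

A food bank or a warehouse often has to make a fixed stock last for a season while the same clients return with new requests. Each request must be answered at once, and unmet demand is lost. If all requests were known in advance, water-filling would give the division that maximizes Nash social welfare (NSW). Online policies are commonly judged by how far they leave each agent from such a hindsight allocation [Sinclair et al., 2021].

Hassanzadeh et al. [2023] introduced the version in which agents return and their demands may depend on the past. They cast it as a Markov decision process whose state is the whole history. Since backward induction is impractical, they proposed SAFFE-D, which replaces future demands by their means, discounted by a multiple of the standard deviation $\sigma$. Their main theorem bounds the worst agent's gap by $O(\sigma T^{3/2}/\sqrt{\xi})$ with probability $1-\xi$. For unbalanced demands, the bound is also multiplied by the number of agents.

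A bound of this kind does not say whether the error comes from the algorithm or from the instance. Some demand processes allow an exact match with hindsight, while others force an error comparable to the budget. The underlying question is whether an efficient policy can do about as well as the *best* policy for the process at hand. We answer it for the high-probability criterion of their theorem and for their mean-gap metric.

**Contributions.** We assume truthful agents, a divisible resource, and a simulator of future demands given the history. We make no independence, stationarity or moment assumption.

- Our policy MEDAL matches the tolerance and the failure probability of any policy up to a factor 2 each, plus a sampling term $T/(n+1)$ (Theorem 1). None of these losses depends on the number of agents.
- For finitely many scenarios, the least failure probability with a one-sided tolerance equals the weight of a minimum vertex cover in a graph of conflicts (Proposition 1).
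- With correlated agents, improving the factor 2 on the failure probability would improve the factor 2 for vertex cover. A sampling term of order $\min\{1,T/n\}$ is unavoidable (Theorem 2).
- Variants give a 3-approximation of the expected mean gap up to sampling error (Theorem 3). They also give weaker high-probability approximations for worst shares and for NSW (Theorem 4).

We do not obtain a constant factor for the *expected* worst gap or for the NSW regret.

## 2 Problem Formulation

There are $N$ agents with weights $w_i>0$ summing to one, and a budget $B>0$. At time $t=1,\dots,T$, agent $i$ requests $X_i^t\ge0$. A *scenario* $\omega=(X^1,\dots,X^T)$ is drawn from an arbitrary law $P$ under which every agent has positive total demand.

A *policy* chooses $A_i^t\in[0,X_i^t]$ from $X^{1:t}$ and a private random seed, subject to $\sum_{i,t}A_i^t\le B$. An agent's utility is its total allocation. Our policies access $P$ only by sampling from $P(\cdot\mid X^{1:t})$. The policies they compete with may know $P$ and use unlimited computation.

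**Notation.** Let $(x)^+=\max\{x,0\}$. We write $a_i^t=\sum_{\tau\le t}A_i^\tau$ for the cumulative allocation and $R_i^t=\sum_{\tau>t}X_i^\tau$ for the remaining demand. The totals are $\widetilde A_i=a_i^T$ and $\widetilde X_i=R_i^0$. A superscript $\pi$ identifies the policy. Vector inequalities are coordinatewise.

### 2.1 Fairness Metrics

Let $H$ be the hindsight allocation of Section 3. Define

$$\Gamma=\max_i|\widetilde A_i-H_i|,\qquad \Delta^{\rm mean}=\frac1N\sum_i\mathbb E|\widetilde A_i-H_i|,\qquad \mathrm{Reg}=\sum_iw_i\ln\frac{H_i}{\widetilde A_i}.$$

The metric $\Delta\mathbf A^{\max}$ of Hassanzadeh et al. is $\mathbb E\,\Gamma$.

### 2.2 The Optimal Online Benchmark

For an absolute tolerance $z\ge0$ and a relative tolerance $\varepsilon\ge0$, the least achievable failure probability is

$$\xi^*(z,\varepsilon)=\inf_\pi\ \Pr\big[\,|\widetilde A_i^\pi-H_i|>z+\varepsilon H_i\text{ for some }i\,\big].$$

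We also use a one-sided version. A *target* is a scenario-dependent vector $G\le H$, and

$$\xi^\circ(G)=\inf_\pi\ \big(1-\Pr[\,G\le\widetilde A^\pi\le H\,]\big).$$

## 3 Offline (Hindsight) Setting

The function $\sum_iw_i\ln\widetilde A_i$ is maximized in hindsight by

$$H_i=\min\{\widetilde X_i,\,w_i\mu\},$$

where the water level $\mu\in(0,\infty]$ is the largest value for which $\sum_iH_i\le B$. The totals of any policy satisfy

$$\sum_i\widetilde A_i\le\sum_iH_i,\qquad \sum_iw_i\Big(\frac{\widetilde A_i}{H_i}-1\Big)\le0. \tag{1}$$

The first inequality holds because $\sum_iH_i=\min\{B,\sum_i\widetilde X_i\}$. The second is the first-order optimality condition at $H$.

Our policies first compute *provisional totals* $b_i^t$, starting from $b_i^0=0$. To *fill agent $i$ to $y$* at time $t$ is to let $b_i^t$ be the point of $[b_i^{t-1},\,b_i^{t-1}+X_i^t]$ nearest to $y$. To *follow* provisional totals is to allocate their increments, scaling them down to the remaining budget when necessary. Thus $\widetilde A=b^T$ if $\sum_ib_i^T\le B$. Otherwise $\widetilde A\le b^T$ and $\sum_i\widetilde A_i=B$.

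**Lemma 1.** *Let $g\le\widetilde X_i$ and $U\ge0$. If agent $i$ is filled to some $y_t\in[g-R_i^t,\,U]$ at each time $t$, then $g\le b_i^T\le\min\{U,\widetilde X_i\}$.*

*Proof.* We have $\min\{y_t,\,b_i^{t-1}+X_i^t\}\le b_i^t\le\max\{y_t,\,b_i^{t-1}\}$. Induction gives $b_i^t+R_i^t\ge g$ and $b_i^t\le U$. Clearly $b_i^T\le\widetilde X_i$. ∎

Given a target $G$, each scenario defines a nonempty interval of acceptable water levels at time $t$:

$$I_t=\Big[\max_i\frac{G_i-R_i^t}{w_i},\ \ \mu\Big]. \tag{2}$$

These intervals reduce the $N$-dimensional problem to a scalar one.

- **Sufficiency.** Suppose $y_t\in I_t$ for all $t$, and each agent is filled to $w_iy_t$. Lemma 1 gives $G\le b^T\le H$. The budget is therefore respected, and $G\le\widetilde A\le H$.
- **Necessity.** Suppose a policy ends with $G\le\widetilde A^\pi\le H$. Then $G_i-R_i^t\le a_i^{\pi,t}\le w_i\mu$ for all $i$ and $t$. Hence its level $y_t^\pi=\max_ia_i^{\pi,t}/w_i$ lies in $I_t$ for all $t$.

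## 4 Sequential Setting: The Median Algorithm

### 4.1 The Median Rule

We state the rule abstractly, because all our policies use it. There are $K$ steps, and step $k$ takes place at a time $t(k)$ that is nondecreasing in $k$. After seeing $X^{1:t(k)}$, we choose $y_k\in[-\infty,\infty]$.

A *tagged scenario* is a triple $\theta=(\omega,s,u)$ with independent components. Here $s$ is an auxiliary variable with a prescribed law, and $u$ is uniform on $(0,1)$. The real scenario also receives $s$ and $u$, but only in the analysis: the rule never sees them.

At step $k$, a tagged scenario specifies a nonempty closed interval $[L_k,U_k]$, which may depend on $y_1,\dots,y_{k-1}$. We want $y_k$ to lie in the real scenario's interval at every step. To break ties, give the endpoints the *keys* $(L_k,u)$ and $(U_k,1+u)$, compared lexicographically. Step $k$ is as follows.

1. Draw $n$ independent tagged scenarios, with $\omega$ from $P(\cdot\mid X^{1:t(k)})$.
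2. Keep those that are *alive*, meaning that at every earlier step $j$ the key $\hat y_j$ lay between their two keys.
3. If $m\ge1$ draws remain, let $\hat y_k$ be the $m$-th smallest of their $2m$ keys. If none remain, let $\hat y_k=(-\infty,0)$. Output the first coordinate $y_k$ of $\hat y_k$.

A scenario *dies at step $k$* if it is alive at that step and $\hat y_k$ is not between its keys. Intervals need only be defined for alive scenarios. If the real scenario never dies, then $y_k\in[L_k,U_k]$ for every $k$.

### 4.2 MEDAL Algorithm

**Algorithm 1: MEDAL (MEDian of Alive Levels).** The inputs are a target $G$ and a sample size $n$. For $t=1,\dots,T$:

1. Observe $X^t$.
2. Obtain $y_t$ from the median rule with the intervals (2). No auxiliary variable is needed.
3. Fill each agent $i$ to $w_iy_t$, and follow the provisional totals.

Besides simulation and evaluation of $G$, a step takes $O(nN(T+\log N))$ arithmetic operations.

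**Example.** No choice of discount makes SAFFE-D comparable to the best policy. Take $T=2$, $B=3$ and three independent agents of equal weight.

| Agent | Request at time 1 | Request at time 2 |
|---|---|---|
| 1 | 2 | 5 with probability $4/5$, otherwise 0 |
| 2 | 2 | 0 |
| 3 | 0 | 1 or 3 with equal probability |

Here $H=(1,1,1)$ always, and $\xi^*(0,0)=0$. With discount $\lambda$, put $m=(2-\lambda)^+$ and $C=(3-\min\{m,1\})/2$. At time 1, SAFFE-D gives $C/(1+m)$ to agent 1 and $C$ to agent 2.

If $m\le1/2$, then $C\ge5/4$. Otherwise agent 1 receives less than $5/6$ and may never return. So $\Pr[\Gamma\ge1/6]\ge1/5$ for every $\lambda$. By the next theorem, MEDAL with $G=H$ has $\Pr[\Gamma>0]\le2/(n+1)$.

## 5 On the Optimality of MEDAL

### 5.1 The Worst-Off Agent

**Theorem 1 (Gap to the best policy).** *Let $P$ be any demand process and let $n\ge1$.*

*(a) For any target $G$, MEDAL achieves $G\le\widetilde A\le H$ with probability at least $1-2\xi^\circ(G)-T/(n+1)$.*

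*(b) Let $z,\varepsilon\ge0$, and run MEDAL with $G_i=(1-2\varepsilon)H_i-2z$. With probability at least $1-2\xi^*(z,\varepsilon)-T/(n+1)$,*

$$0\le H_i-\widetilde A_i\le2z+2\varepsilon H_i\qquad\text{for all }i.$$

Thus any high-probability bound on the gap, for any policy and any demand process, transfers to MEDAL with these losses. The proof rests on the following lemma.

**Lemma 2 (Median lemma).** *Let $y_k^*$ be any function of $X^{1:t(k)}$ and an independent seed, for $k=1,\dots,K$. Let $D$ be the event that the real scenario dies. Let $S\subseteq D$ be the event that, at the step $k$ where it dies,*

$$(y_k\le L_k\ \text{ and }\ y_k^*<L_k)\qquad\text{or}\qquad(y_k\ge U_k\ \text{ and }\ y_k^*>U_k).$$

*Then $\Pr[D]\le2\Pr[S]+K/(n+1)$.*

*Proof.* The details are in Appendix A. Treat the real scenario as one more draw. Except for at most one, the draws that would die can be paired so that each pair has disjoint intervals. The competitor $y_k^*$ misses one interval of every pair. ∎

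*Proof of Theorem 1.* For (a), fix a policy $\pi$ and apply Lemma 2 with $y_t^*=y_t^\pi$. By sufficiency in Section 3, MEDAL succeeds outside $D$. By necessity, $\pi$ fails on $S$. Take the infimum over $\pi$.

For (b), it suffices to show $\xi^\circ(G)\le\xi^*(z,\varepsilon)$. Given $\pi$, consider the cumulative allocations

$$c_i^t=\frac{(a_i^{\pi,t}-z)^+}{1+\varepsilon}.$$

Their increments lie between $0$ and those of $\pi$, so they define a policy. If $|\widetilde A_i^\pi-H_i|\le z+\varepsilon H_i$, then

$$H_i\ \ge\ c_i^T\ \ge\ \frac{(1-\varepsilon)H_i-2z}{1+\varepsilon}\ \ge\ G_i.\qquad∎$$

**Remark 1 (Multiple resources).** With $M$ resources, fix any rule that selects a feasible hindsight allocation $H_{ij}$. Use one step for each triple $(t,i,j)$, with interval $[G_{ij}-R_{ij}^t,\,H_{ij}]$, and fill that coordinate to the step's output. The same proof, with competitor $a_{ij}^{\pi,t}$, gives Theorem 1 with sampling term $TNM/(n+1)$. Closeness is then measured for each agent and resource separately.

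### 5.2 Matching Lower Bounds

Say that two scenarios *conflict* if they agree through some time $t$ and their intervals $I_t$ are disjoint. Pairwise conflicts are the only obstacle to meeting a target.

**Proposition 1.** *If $P$ has finite support, then $\xi^\circ(G)$ is the least probability of a vertex cover in the conflict graph.*

*Proof.* Fix the seed of a policy. Two scenarios that agree through time $t$ have the same level $y_t^\pi$. By necessity, the policy cannot succeed on both ends of a conflict.

Conversely, let $J$ be a set of scenarios with no conflict. Let $y_t$ be the largest left endpoint of $I_t$ among the members of $J$ that agree with the history, or $-\infty$ if there are none. This level lies in the interval of every such member. By sufficiency, filling to these levels succeeds on all of $J$. ∎

Because agents can return, every graph can be realized as a conflict graph. The instances in the next theorem have one resource, equal weights and correlated agents.

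**Theorem 2 (Lower bounds).**

*(a) Fix $\delta\in(0,1)$. Suppose a randomized policy takes as input an explicit list of equally likely scenarios and a number $\eta>0$. Suppose it runs in time polynomial in the input size and $1/\eta$, and always achieves*

$$\Pr[\Gamma\ge1]\le(2-\delta)\,\xi^*(0,0)+\eta.$$

*Then minimum vertex cover has a randomized polynomial-time algorithm with expected approximation ratio $2-\delta/2$.*

*(b) Let $T\ge2$ and $n\ge1$. Consider any policy that learns about $P$ only through at most $n$ draws from $P(\cdot\mid X^{1:t})$ at each time $t$. There is an instance with $\xi^*(0,0)=0$ on which*

$$\Pr[\Gamma\ge1]\ge\frac1{16}\min\Big\{1,\frac{T-1}{2n}\Big\}.$$

*Proof.* The details are in Appendix B. Each time step asks whether to serve one new agent. Serving it can put it above the final water level. Refusing it can leave it short if it never returns. The pattern of returns encodes a graph in (a) and hidden signs in (b). ∎

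Assuming the Unique Games Conjecture, vertex cover is NP-hard to approximate within any constant below 2 [Khot and Regev, 2008]. A recent preprint proves this without the conjecture [OpenAI, 2026]. Given this hardness, no policy as in (a) exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Since the benchmark in (a) has tolerance zero, multiplying the tolerance by a larger constant would not help.

### 5.3 The Average Agent and Nash Welfare

**Theorem 3 (Mean gap).** *For every demand process, a policy using $NT$ steps of the median rule achieves*

$$\Delta^{\rm mean}\le3\inf_\pi\Delta^{\rm mean}(\pi)+\frac{2BT}{n+1}.$$

*Proof.* The details are in Appendix C. A uniformly random tolerance turns an expected error into a failure probability, to which Lemma 2 applies. ∎

Theorem 1 competes with policies that stay close to $H$ from both sides. The next theorem competes with policies that only protect agents from below, or only attain high welfare.

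**Theorem 4 (Shares and Nash welfare).** *Let $\eta\in(0,1)$ and put*

$$\kappa=4\ln(1+1/\eta),\qquad \xi'=4\xi+\eta+\frac{2NT}{n+1}.$$

*For every demand process, the following guarantees are attained with $NT$ steps of the median rule, given $\eta$ and the parameter $\varepsilon$ or $r$.*

*(a) Let $\varepsilon>0$. If some policy achieves $\widetilde A\ge(1-\varepsilon)H$ with probability at least $1-\xi$, we achieve $\widetilde A\ge(1-(\kappa+2)\varepsilon)H$ with probability at least $1-\xi'$.*

*(b) Let $0<r\le1/\kappa$. If some policy achieves $\mathrm{Reg}\le r$ with probability at least $1-\xi$, we achieve $\mathrm{Reg}\le5\sqrt{\kappa r}$ with probability at least $1-\xi'$.*

*Proof.* The details are in Appendix D. Each scenario receives a random limit on its accumulated loss, with an exponentially increasing density. The provisional totals are then shrunk to fit the budget. ∎

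## 6 Related Work

Lien et al. [2014] and Sinclair et al. [2021] study sequential fair allocation when each agent is served once. The latter obtain envy–efficiency tradeoffs from concentration bounds, and MEDAL's common level is a relative of their guardrails. Manshadi et al. [2023] allow arbitrary correlation. They prove worst-case guarantees for the minimum fill rate, again with one visit per agent.

Policies that consult simulated or predicted hindsight solutions have small regret in many problems [Vera and Banerjee, 2021; Besbes et al., 2022; Banerjee and Freund, 2025]. Their bounds rely on properties of the arrival process. The median rule resembles the Bayes selector of Vera and Banerjee, but it disregards scenarios that have already died.

Papadimitriou et al. [2021] advocate approximating the best online policy. Cetin et al. [2025] do this for stochastic packing with general correlations, in the same simulator model as ours. Their objective is an expected linear reward and their error is additive. Their running time is exponential in a power of the inverse accuracy. Theorem 1 instead approximates a failure probability multiplicatively, with a sample size linear in the inverse sampling error.

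The closest earlier technique is dual balancing in inventory control [Levi et al., 2007, 2008]. It equates expected overage and shortage costs and gives a 2-approximation under arbitrary correlation. Theorem 3 is essentially a sample-based form of that result, combined with a budget argument. Dual balancing treats additive costs. Theorem 1 treats a joint event over all agents and times, under a shared budget.

Discarding both ends of a conflict is the classical local-ratio idea for vertex cover [Bar-Yehuda and Even, 1985]. The leave-one-out argument in Lemma 2 is the one behind conformal prediction [Vovk et al., 2005] and the scenario approach [Calafiore and Campi, 2005]. The exponential density in Theorem 4 borrows from randomized ski rental [Karlin et al., 1994] and online load balancing [Aspnes et al., 1997].

## 7 Conclusions

With a conditional simulator, a supplier can track the hindsight fair allocation nearly as reliably as the optimal policy, whatever the dependence among demands. One median per time step suffices. For correlated agents, the loss in failure probability matches the approximation threshold of vertex cover.

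We do not know whether the tolerance must be doubled, or whether the lower bounds hold for independent agents. Constant-factor approximations of $\mathbb E\,\Gamma$ and of the NSW regret also remain open. For $\mathbb E\,\Gamma$, the budget is the only obstacle (Remark 2).

## Appendix A: Detailed Proof of Lemma 2

Fix a step $k$. Condition on $X^{1:t(k)}$, the competitor's seed, and all draws made at earlier steps. Then $y_k^*$ is fixed. Aliveness and the step-$k$ keys are fixed functions of a tagged scenario. The real tagged scenario $\theta_0$ and the new draws $\theta_1,\dots,\theta_n$ are i.i.d.

For each $j\in\{0,\dots,n\}$, consider the experiment in which $\theta_j$ is real and the other $n$ scenarios are the draws. Let $D_j$ be the event that $\theta_j$ dies at step $k$ in this experiment. Let $S_j\subseteq D_j$ be the event that the condition defining $S$ also holds. We claim that almost surely

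$$\sum_{j=0}^n\mathbf 1_{D_j}\le2\sum_{j=0}^n\mathbf 1_{S_j}+1. \tag{3}$$

If no scenario is alive, this is trivial. Otherwise, let $m+1$ be the number of alive scenarios. Rank their $2m+2$ keys, which are almost surely distinct.

In the experiment of an alive $\theta_j$, the rule selects the $m$-th smallest of the other $2m$ keys. Therefore:

- the selected key is below the left key of $\theta_j$ exactly when that left key has rank at least $m+1$;
- the selected key is above the right key of $\theta_j$ exactly when that right key has rank at most $m+1$.

Both statements also hold for $m=0$.

Call a scenario *high* if both its keys have rank at least $m+2$, and *low* if both have rank at most $m+1$. Every other alive scenario has one key in each half. The halves have equal size, so there are equally many high and low scenarios, say $c$ of each.

The scenarios that die are the high ones, the low ones, and possibly one whose left key has rank $m+1$. Hence the left side of (3) is at most $2c+1$.

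By the tie-breaking order, every high scenario's $L_k$ is strictly larger than every low scenario's $U_k$. So either $y_k^*<L_k$ for all high scenarios, or $y_k^*>U_k$ for all low ones. In its own experiment, a high scenario has $y_k\le L_k$ and a low scenario has $y_k\ge U_k$. Thus at least $c$ of the events $S_j$ occur, which proves (3).

By exchangeability, (3) gives $\Pr[D_0]\le2\Pr[S_0]+1/(n+1)$. Remove the conditioning and sum over $k$. The real scenario dies at most once, so the lemma follows. ∎

## Appendix B: Detailed Proof of Theorem 2

**The instances.** Fix $V\ge1$ and take

$$T=V+1,\qquad N=V+(V+1)^2,\qquad B=4(V+1)^2.$$

Until the process ends, only agent $t$ makes a request at time $t\le V$. Its size is $x_t\in[4t+2,\,4t+3]$.

An *ending* at time $v+1$, where $1\le v\le V$, is specified by a height $h\in\{v,v+1\}$ and a set $J\subseteq\{1,\dots,h-1\}$. At that time:

- agents in $J$ request nothing;
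- every other agent $j\le v$ requests $4h$;
- every agent $j>v$ requests $\rho/(N-v)$, where $\rho=B-\sum_{j\in J}x_j-4h(v-|J|)$.

There are no later requests.

Since $x_j<4h$ for $j\in J$, we have $\rho\ge B-4(V+1)V>0$. Also $\rho/(N-v)\le4\le4h$. Capping total demands at $4h$ therefore uses exactly the budget. So $H_j=x_j$ for $j\in J$, $H_j=4h$ for the other $j\le v$, and agents $j>v$ are fully served. Two facts follow.

**(F1)** If $\Gamma<1$, then $A_j^j>4j+1$ for all $j\in J$. If in addition $h=v$, then $A_v^v<4v+1$.

**(F2)** Suppose $A_t^t\in\{0,x_t\}$ at all times before the ending. This is feasible because $\sum_tx_t\le B$. If $A_j^j=x_j$ for all $j\in J$, and $A_v^v=0$ whenever $h=v$, then the requests at the ending allow every agent to be brought to exactly $H_j$.

**Part (a).** Take a graph on $\{1,\dots,V\}$ with minimum vertex cover size $\tau\ge1$. Set $x_t=4t+2$ and use $V$ equally likely scenarios. Scenario $v$ ends at time $v+1$ with $h=v$, and its set $J$ consists of the neighbors of $v$ that are smaller than $v$.

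Given a vertex cover $C$, allocate $A_t^t=x_t$ if $t\in C$ and $A_t^t=0$ otherwise. By (F2), we can match hindsight in every scenario $v\notin C$. Hence $\xi^*(0,0)\le\tau/V$.

Conversely, let $t<v$ be adjacent. Scenarios $t$ and $v$ agree through time $t$. By (F1), they impose incompatible conditions on $A_t^t$. So, for a fixed seed, the scenarios in which a policy has $\Gamma\ge1$ form a vertex cover.

Run the assumed policy with $\eta=\delta/(2V)$ on all $V$ scenarios, using the same seed, and output this cover. Its expected size is at most $(2-\delta)\tau+\delta/2\le(2-\delta/2)\tau$.

**Part (b).** Let $V=T-1$ and $q=1/(2n)$. Each $x_t$ is drawn independently and uniformly from a fixed set of $2nT$ points in $[4t+2,4t+3]$. An instance is specified by signs $\sigma(t,x)\in\{+,-\}$.

If the process is still running at time $t$, then with probability $q$ it has a *signed* ending at time $t+1$. This ending has

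$$(h,J)=\begin{cases}(t+1,\{t\})&\text{if }\sigma(t,x_t)=+,\\(t,\emptyset)&\text{if }\sigma(t,x_t)=-.\end{cases}$$

If no signed ending occurs, the process ends at time $V+1$ with $(h,J)=(V+1,\emptyset)$. Serving agent $t$ exactly when its sign is $+$ always allows a match with hindsight, by (F2). Hence $\xi^*(0,0)=0$.

Now choose the signs independently and uniformly. Condition on the real process still running at time $t$.

With probability at least $1/2$, no earlier simulation used the real value $x_t$. Given this, with probability at least $1-nq=1/2$, none of the simulations made at time $t$ has a signed ending at time $t+1$. When both events occur, $\sigma(t,x_t)$ is uniform given everything the policy has seen. By (F1), its choice of $A_t^t$ is wrong for at least one of the two signs.

The real process then has a signed ending with probability $q$, independently. Summing over $t$ gives

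$$\Pr[\Gamma\ge1]\ \ge\ \sum_{t=1}^V\frac{(1-q)^{t-1}q}{8}\ \ge\ \frac{1-e^{-qV}}8\ \ge\ \frac1{16}\min\{1,qV\}.$$

This holds on average over the signs, and hence for some fixed choice of them. ∎

## Appendix C: Detailed Proof of Theorem 3

Run the median rule separately for each agent $i$. Use $K=T$, let $s$ be uniform on $[0,2B]$, and take the intervals

$$[\,H_i-s-R_i^t,\ \ H_i+s/2\,].$$

Fill agent $i$ to $\min\{y_t,B\}$ and follow the provisional totals. Define $\varphi_i(a)=(H_i-a)^++2(a-H_i)^+$, which is at most $2B$ for $a\in[0,B]$.

Outside $D$, the point $\min\{y_t,B\}$ lies in the interval for every $t$. Lemma 1 then gives $\varphi_i(b_i^T)\le s$. The real $s$ is independent of $(\omega,b_i^T)$, so $\Pr[D]\ge\mathbb E\varphi_i(b_i^T)/(2B)$.

Take $y_t^*=a_i^{\pi,t}$. If this ever leaves the interval, then $s<\varphi_i(\widetilde A_i^\pi)$. Lemma 2 therefore yields

$$\mathbb E\varphi_i(b_i^T)\le2\,\mathbb E\varphi_i(\widetilde A_i^\pi)+\frac{2BT}{n+1}. \tag{4}$$

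By (1), the total excess of $\pi$ over $H$ is at most its total shortfall. Hence

$$\sum_i\varphi_i(\widetilde A_i^\pi)\le\tfrac32\sum_i|\widetilde A_i^\pi-H_i|.$$

For our policy, we claim that $\sum_i|\widetilde A_i-H_i|\le\sum_i\varphi_i(b_i^T)$. This is clear if $\widetilde A=b^T$. Otherwise $\sum_i\widetilde A_i=B\ge\sum_iH_i$, and so

$$\sum_i|\widetilde A_i-H_i|\le2\sum_i(\widetilde A_i-H_i)^+\le2\sum_i(b_i^T-H_i)^+\le\sum_i\varphi_i(b_i^T).$$

Averaging (4) over $i$ completes the proof. ∎

**Remark 2.** Use instead a single run with one step for each pair $(t,i)$. Let $s$ be uniform on $[0,B]$, take the intervals $[H_i-s-R_i^t,\,H_i+s]$, and again cap the fill level at $B$. The argument for (4) gives

$$\mathbb E\max_i|b_i^T-H_i|\le2\,\mathbb E\,\Gamma^\pi+\frac{BNT}{n+1}.$$

These provisional totals may exceed the budget, so this is not a guarantee for a feasible policy.

## Appendix D: Detailed Proof of Theorem 4

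**Lemma 3.** *Let $r>0$. Let $\ell_i:[0,\infty)\to[0,\infty]$ be scenario-dependent continuous functions that vanish at $H_i$, are nonincreasing to its left, and are nondecreasing to its right. Suppose a policy $\pi$ has $\sum_i\ell_i(\widetilde A_i^\pi)\le r$ with probability at least $1-\xi$. Then $NT$ steps of the median rule produce provisional totals with $\sum_i\ell_i(b_i^T)\le\kappa r$ with probability at least $1-\xi'$.*

*Proof.* Replacing $\ell_i$ by $\min\{\ell_i,2\kappa r\}$ preserves the hypothesis and does not change the conclusion. We may therefore assume that the losses are finite.

*Committed loss.* Put $\ell_i^+(a)=\ell_i(\max\{a,H_i\})$ and $\ell_i^-(a)=\ell_i(\min\{a,H_i\})$. Define

$$e_i^t=\ell_i^+(b_i^t),\qquad f_i^t=\ell_i^-(b_i^t+R_i^t).$$

Both sequences start at zero and are nondecreasing in $t$, and $e_i^T+f_i^T=\ell_i(b_i^T)$.

Take the steps $k=(t,i)$ in lexicographic order, filling agent $i$ to $y_k$ at step $k$. Let $F_k$ be the sum over all agents of their current values of $e+f$ after step $k$, with $F_0=0$. Let $p(y)$ be the projection of $y$ onto $[b_i^{t-1},\,b_i^{t-1}+X_i^t]$. Choosing $y_k=y$ would make $F_k$ equal to

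$$\Phi_k(y)=F_{k-1}+\big[\ell_i^+(p(y))-e_i^{t-1}\big]+\big[\ell_i^-(p(y)+R_i^t)-f_i^{t-1}\big].$$

The first bracket is nondecreasing in $y$ and vanishes for $y\le H_i$. The second is nonincreasing and vanishes for $y\ge H_i$.

*The intervals.* Let $s$ have the distribution function

$$\Psi(x)=\min\{1,\ \eta(e^{x/(4r)}-1)\},\qquad x\ge0.$$

It is supported on $[0,\kappa r]$, where its density is $(\Psi(x)+\eta)/(4r)$. Use the intervals $[L_k,U_k]=\{y:\Phi_k(y)\le s\}$.

An alive scenario has $F_{k-1}\le s$, so its interval contains $H_i$. By continuity, $\Phi_k=s$ at any finite endpoint. Outside $D$ we have $F_K\le s\le\kappa r$, so it remains to bound $\Pr[D]$.

*Charging to the competitor.* Take $y_k^*=a_i^{\pi,t}$. Put $e_i^*=\ell_i^+(\widetilde A_i^\pi)$ and $f_i^*=\ell_i^-(\widetilde A_i^\pi)$, and define

$$d_k=\big[\min\{e_i^t,e_i^*\}-\min\{e_i^{t-1},e_i^*\}\big]+\big[\min\{f_i^t,f_i^*\}-\min\{f_i^{t-1},f_i^*\}\big].$$

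Then $0\le d_k\le F_k-F_{k-1}$. By telescoping, $\sum_kd_k\le\sum_i\ell_i(\widetilde A_i^\pi)$.

We claim that if $S$ occurs with death at step $k$, then $s\in[F_{k-1},\,F_{k-1}+d_k]$. The lower bound holds because the scenario is alive. For the upper bound there are two cases.

- Suppose $y_k\ge U_k$ and $y_k^*>U_k$. Then $p(U_k)\le b_i^t$ and $p(U_k)\le\max\{b_i^{t-1},\widetilde A_i^\pi\}$. Since $s=\Phi_k(U_k)$,
$$s-F_{k-1}\le\min\{e_i^t,\max\{e_i^{t-1},e_i^*\}\}-e_i^{t-1}\le d_k.$$
- Suppose $y_k\le L_k$ and $y_k^*<L_k$. Then $p(L_k)+R_i^t\ge b_i^t+R_i^t$. Because $y_k^*+R_i^t\ge\widetilde A_i^\pi$, also $p(L_k)+R_i^t\ge\min\{b_i^{t-1}+R_i^{t-1},\,\widetilde A_i^\pi\}$. Since $s=\Phi_k(L_k)$,
$$s-F_{k-1}\le\min\{f_i^t,\max\{f_i^{t-1},f_i^*\}\}-f_i^{t-1}\le d_k.$$

The real $s$ is independent of $\omega$ and of both players' choices, which determine all $F_k$ and $d_k$. When $\pi$ has loss at most $r$, the claim confines $s$ on $S$ to a subset of $[0,F_K]$ of length at most $r$. Hence

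$$\Pr[S]\le\xi+\frac{\mathbb E\Psi(F_K)+\eta}{4}.$$

Moreover, $\mathbb E\Psi(F_K)=\Pr[s<F_K]\le\Pr[D]$. Lemma 2 now gives

$$\Pr[D]\le2\xi+\frac{\Pr[D]+\eta}{2}+\frac{NT}{n+1},$$

which rearranges to $\Pr[D]\le\xi'$. ∎

In both applications below, the interval endpoints are found by solving monotone equations in one variable.

**Part (a).** The claim is trivial for $\varepsilon>1/2$, so assume $\varepsilon\le1/2$. Apply Lemma 3 with $r=\varepsilon$ and

$$\ell_i(a)=\frac{(a-H_i)^+}{B}+\kappa\,\frac{((1-\varepsilon)H_i-a)^+}{H_i}.$$

If $\widetilde A^\pi\ge(1-\varepsilon)H$, then (1) bounds the total excess of $\pi$ by $\varepsilon B$. Its total loss is therefore at most $\varepsilon$.

On the event given by the lemma, $\sum_ib_i^T\le(1+\kappa\varepsilon)B$ and $b^T\ge(1-2\varepsilon)H$. Follow the totals $b^t/(1+\kappa\varepsilon)$. On that event they fit the budget, and

$$\widetilde A\ge\frac{1-2\varepsilon}{1+\kappa\varepsilon}H\ge(1-(\kappa+2)\varepsilon)H.$$

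**Part (b).** Let $\phi(x)=x-1-\ln x$ and $\ell_i(a)=w_i\phi(a/H_i)$. By (1), every policy has $\sum_i\ell_i(\widetilde A_i)\le\mathrm{Reg}$.

Put $\delta=\sqrt{\kappa r}\le1$ and $x_i=b_i^T/H_i$. Lemma 3 gives $\sum_iw_i\phi(x_i)\le\delta^2$ with probability at least $1-\xi'$. Follow the totals $\psi_i(b_i^t)$, where

$$\psi_i(b)=\frac{b}{1+\delta+\delta b/(w_iB)}.$$

This map is increasing and 1-Lipschitz, and $\psi_i(0)=0$. The increments therefore never exceed the requests. We now work on the event above.

*The budget suffices.* If $x_i\le1$, then $\psi_i(b_i^T)\le H_i/(1+\delta)$. If $x=x_i>1$, put $m=H_i/(w_iB)$. Then

$$\psi_i(b_i^T)-\frac{H_i}{1+\delta}=w_iB\,\frac{m\,[(x-1)(1+\delta)-\delta xm]}{(1+\delta)(1+\delta+\delta xm)}\le w_iB\,\frac{(x-1)^2}{4\delta x}\le\frac{w_iB\,\phi(x)}{2\delta}.$$

The first inequality maximizes the numerator over $m$ and bounds the denominator below by $(1+\delta)^2$. The second uses $(x-1)^2/x\le2\phi(x)$ for $x\ge1$. Summing over agents,

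$$\sum_i\psi_i(b_i^T)\le\frac B{1+\delta}+\frac{B\delta}2\le B.$$

*The regret is small.* We have $\widetilde A_i\ge\psi_i(\min\{b_i^T,H_i\})$, and so

$$\ln\frac{H_i}{\widetilde A_i}\le\Big(\ln\frac1{x_i}\Big)^++\delta+\frac{\delta H_i}{w_iB}.$$

For $x\le1$, we have $\ln(1/x)=\phi(x)+(1-x)\le\phi(x)+\sqrt{2\phi(x)}$. Summing with weights $w_i$ and applying Jensen's inequality gives

$$\mathrm{Reg}\le\delta^2+\sqrt2\,\delta+2\delta\le5\sqrt{\kappa r}.\qquad∎$$
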